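# A Fourth-Root Law for Mini-Batch Hamiltonian Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much stochastic gradient Hamiltonian Monte Carlo (SGHMC) can gain from the order in which it reads the data. Known guarantees for independent or reshuffled mini-batches spend at least a pass over all $N$ data points on each accurate posterior sample. We show that, for regular posteriors, $N^{1/4}$ gradient evaluations per sample suffice once the data have been suitably sorted. The sampler is unchanged and reads one data point per step. For data of fixed dimension with a density bounded below, a single order, computed without knowing the model, serves all analytic likelihoods at the price of logarithmic factors. The error at step size $\eta$ is of order $\eta^2\sqrt N$ posterior standard deviations. We prove matching lower bounds, which also cover rules that select data adaptively. For the Gaussian location model in dimension $d$, the optimal cost is $N^{1/4}d^{3/4}$ up to logarithms. The main tool is a second-order version of the Steinitz rearrangement lemma.

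## 1 INTRODUCTION

Every step of Hamiltonian Monte Carlo reads all $N$ data points. SGHMC (Chen et al., 2014) reads one mini-batch instead. It discretizes the stochastic differential equation (SDE)

$$
d\theta=N^{-1}r\,dt,\qquad dr=-\nabla U(\theta)\,dt-\gamma r\,dt+\sqrt{2\gamma N}\,dw, \tag{1}
$$

where $U$ is the negative log-posterior and $\gamma>0$ is the friction. With mass $N$, a posterior of width $N^{-1/2}$ is explored in time of order one. The cost of an effective sample is therefore the number of per-datum gradients spent per unit of simulated time. This is $b/\eta$ for batch size $b$ and step size $\eta$. The purpose of mini-batching is to make this number much smaller than $N$.

The available theory suggests that this cannot be done. With independent batches, the bias is of first order in $\eta$, with a coefficient proportional to the noise variance (Lu et al., 2025; Paulin and Whalley, 2026). In the units of (1) it is of order $\eta N/b$, so the cost is of order $N$. Related negative results were obtained by Betancourt (2015), Nagapetyan et al. (2017), Brosse et al. (2018) and Johndrow et al. (2020). High-accuracy samplers with independent stochastic gradients pay the ratio of noise variance to curvature (Chen et al., 2026), which is again of order $N$.

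Franzese et al. (2021) brought the order of the batches into this question. They view an epoch as an operator splitting, prove an $O(\eta^2)$ ergodic error under reshuffling, and argue that this rate is a bottleneck that better integrators cannot remove. They leave open how the constant depends on the geometry of the batch potentials. That constant decides whether mini-batching saves any work. Their expansion is in the duration of an epoch. Later bounds for reshuffled and symmetric sweeps (Paulin et al., 2024; Shaw and Whalley, 2025) likewise improve on independent batches only when an epoch is short. The cost thus remains at least of order $N$.

Our main contribution (Section 3) shows that a fixed, well-chosen order reduces the error to $O(\eta^2\sqrt N)$. An $\varepsilon$-accurate, nearly independent sample then costs $\tilde O(N^{1/4}\varepsilon^{-1/2})$ gradients, and one pass over the data yields about $N^{3/4}$ samples. The order can be tailored to the model or computed from the data alone. In the second case, the sampler also tracks its full-batch counterpart on non-convex and non-identifiable models.

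Our second contribution (Section 4) is that no way of selecting batches does better. The exponent $1/4$ is optimal even for adaptive rules with any batch size. Among rules that read each datum once per epoch, the best worst-case error is $\Theta(\eta^2\sqrt N)$ for step sizes between $N^{-1/2}$ and $N^{-1/4}$. Section 5 determines the dependence on dimension for the Gaussian location model.

Several ingredients come from other areas. Ordering data by vector balancing was developed for optimization by Lu et al. (2022), following Steinitz (1913), Chobanyan (1994) and Harvey and Samadi (2014). Those orders bound the partial sums of the noise, whereas we need to bound its double partial sums. Hiding an error as a high-order difference of a bounded sequence is the principle of sigma-delta quantization (Daubechies and DeVore, 2003). The separation of a trajectory into a slow part and a fast vibration goes back to Kapitza (1951).

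Methods that change the gradient estimator, through control variates (Baker et al., 2019) or polynomial summaries of the data (Huggins et al., 2017), can be cheaper per sample than $N^{1/4}$. Our subject is what mini-batching itself can achieve.

## 2 HAMILTONIAN SDES FOR LARGE DATASETS

Let $x_1,\dots,x_N$ be the data and $\ell(\theta;x)$ the negative log-likelihood, with $\theta\in\mathbb R^d$. Let $U_0$ be a smooth negative log-prior. The posterior is $\pi\propto e^{-U}$, where $U=U_0+\sum_i\ell(\cdot\,;x_i)$. We write

$$
g_i=\nabla\ell(\cdot\,;x_i)+N^{-1}\nabla U_0,\qquad \bar g=N^{-1}\nabla U,\qquad \xi_i=g_i-\bar g .
$$

The following assumption describes the usual Bernstein–von Mises setting.

**Assumption 1 (regular posterior).** There are a point $\hat\theta$ with $\bar g(\hat\theta)=0$ and constants $\lambda,L,\varrho>0$ such that:

- On the ball of radius $\varrho$ around $\hat\theta$, we have $\nabla\bar g\succeq\lambda I$, and each $g_i$ and its first two derivatives are bounded by $L$.
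- The posterior mass outside this ball is at most $L/N$.
- $N^{-1}\sum_i g_i(\hat\theta)g_i(\hat\theta)^\top\succeq\lambda I$.

### 2.1 Numerical integrator and batch rules

Put $\alpha=1-\gamma\eta$, and let the $w_n$ be independent standard Gaussian vectors. If step $n$ reads datum $i_n$, SGHMC is

$$
r_{n+1}=\alpha r_n-\eta N g_{i_n}(\theta_n)+\sqrt{2\gamma\eta N}\,w_n,\qquad \theta_{n+1}=\theta_n+\eta N^{-1}r_{n+1}. \tag{2}
$$

For a batch of size $b$, the gradient $g_{i_n}$ is replaced by the batch average. Define

$$
\mathcal Dz_n=z_{n+1}-(1+\alpha)z_n+\alpha z_{n-1}.
$$

With $\theta_{-1}=\theta_0-\eta r_0/N$, eliminating the momentum gives

$$
\mathcal D\theta_n=-\eta^2g_{i_n}(\theta_n)+\sigma w_n,\qquad \sigma^2=2\gamma\eta^3/N. \tag{3}
$$

A *rule* chooses the batch of step $n$ before $w_n$ is drawn. It may use the whole dataset, the past trajectory and extra randomness. A rule is *fair* if $b=1$ and each epoch of $N$ steps reads every datum once. A *cyclic order* $(i_n)_{n\in\mathbb Z}$ repeats one fixed permutation.

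Unless stated otherwise, $\gamma$ is fixed, $r_0=0$, $\eta\le\min\{1,1/\gamma\}$, $N$ is large, and expectations are conditional on the data. Positive constants $c,C$ may change from line to line. They never depend on $N$, $\eta$ or the rule.

### 2.2 Ergodic errors

We measure errors in units of the posterior width.

**Definition 1.** For a law $\mu$ on $\mathbb R^d$, let

$$
\operatorname{err}(\mu)=\sqrt N\,\inf\,\mathbb E\min\{|\theta-\vartheta|,1\},
$$

where the infimum is over couplings of $\theta\sim\mu$ and $\vartheta\sim\pi$.

Let $\mu_M$ be the average of the laws of $\theta_0,\dots,\theta_{M-1}$. For every 1-Lipschitz $\phi$ with values in $[0,1]$, the rescaled ergodic error $\sqrt N|\mu_M(\phi)-\pi(\phi)|$ is at most $\operatorname{err}(\mu_M)$.

## 3 MINI-BATCHES AS SECOND DIFFERENCES

A single datum changes the momentum by about $\eta\sqrt N$ equilibrium standard deviations. At $\eta\approx N^{-1/4}$ this is far from a small perturbation. However, (3) shows that the position responds to the *double* sum of the noise. If that double sum stays bounded, the position only vibrates with amplitude $\eta^2$. This is below the posterior width when $\eta\ll N^{-1/4}$.

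The Steinitz lemma bounds single sums. The next theorem bounds double sums, uniformly in $N$.

**Theorem 1 (second-order Steinitz lemma).** Let $v_1,\dots,v_N\in\mathbb R^D$ satisfy

$$
\sum_iv_i=0,\qquad |v_i|\le B,\qquad N^{-1}\sum_iv_iv_i^\top\succeq I .
$$

There are a cyclic order and an $N$-periodic sequence $(Y_n)$ such that

$$
v_{i_n}=Y_{n+1}-2Y_n+Y_{n-1},\qquad |Y_n|\le CD^4B^7 .
$$

If $D\times D$ matrices $Q_i$ with zero sum and operator norm at most one are also given, the same order can keep their partial sums below $CD^2B^2$. The constant $C$ is absolute. The order is computable in $O(N\log N\cdot\operatorname{poly}(D))$ arithmetic operations.

Appendix A.1 contains the proof. Some non-degeneracy is necessary: for one entry equal to $1$ and $N-1$ entries equal to $-1/(N-1)$, every order has $\max_n|Y_n|\ge cN$.

**Definition 2.** Let $\Lambda\ge1$. A cyclic order is *$\Lambda$-balanced on a ball* if, on that ball,

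$$
\xi_{i_n}=Y_{n+1}-2Y_n+Y_{n-1}+e_n \tag{4}
$$

for vector fields with $|Y_n|,\|\nabla Y_n\|\le\Lambda$ and $|e_n|,\|\nabla e_n\|\le\Lambda/N$.

It is *$\Lambda$-balanced at $\hat\theta$* if (4) holds at $\hat\theta$ with $|Y_n|\le\Lambda$ and $|e_n|\le\Lambda/N$, and if

$$
\nabla\xi_{i_n}(\hat\theta)=S_{n+1}-S_n+E_n,\qquad \|S_n\|\le2\Lambda,\quad\|E_n\|\le\Lambda/N .
$$

Balance on a ball implies balance at each of its points, with $S_n=\nabla Y_n-\nabla Y_{n-1}$.

**Theorem 2 (balanced orders exist).**

(a) *Tailored order.* Under Assumption 1, there is an order that is $\Lambda$-balanced at $\hat\theta$ with $\Lambda\le C(\lambda,L)\,d^4$. It is computable from the gradients and Hessians at $\hat\theta$ in $O(N\log N\cdot\operatorname{poly}(d))$ operations.

(b) *Universal order.* Let the data be i.i.d. on $[-1,1]^p\times\{1,\dots,J\}$, with a density bounded below. One can compute an order from the data alone, in $N\operatorname{polylog}N$ operations, that has the following property with probability tending to one. For every $\ell$ that is real-analytic on a neighbourhood of $\mathbb R^d\times[-1,1]^p$ for each label, and for every ball, the order is $\Lambda$-balanced on that ball with

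$$
\Lambda\le C(\log N)^{22p}.
$$

Here $C$ depends on $\ell$, the ball and the data distribution.

This is proved in Appendix A.2. We can now state the main result.

**Theorem 3 (fourth-root cost).** Suppose Assumption 1 holds, and run (2) with an order that is $\Lambda$-balanced at $\hat\theta$. There are $c,C>0$, depending only on $d,\gamma,\lambda,L,\varrho$, with the following property. Assume

$$
|\theta_0-\hat\theta|\le c,\qquad \eta\ge N^{-1/2},\qquad \Lambda\eta^2\sqrt N\le c .
$$

Then, for $C\eta^{-1}\log N\le n\le e^{cN}$,

$$
\operatorname{err}(\operatorname{Law}\theta_n)\le C\Lambda\eta^2\sqrt N . \tag{5}
$$

Moreover, let $n_1<n_2<\cdots$ lie in this range, with gaps at least $\tau/\eta$. The chain can be coupled with *independent* posterior draws $\vartheta_j$ so that, for each $j$,

$$
\sqrt N\,\mathbb E\min\{|\theta_{n_j}-\vartheta_j|,1\}\le C\big(\Lambda\eta^2\sqrt N+e^{-c\tau}\big).
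$$

The proof is in Appendix A.3. For $\Lambda N^{-1/2}\le\varepsilon\le c$, take $\eta=(\varepsilon/\Lambda)^{1/2}N^{-1/4}$. An $O(\varepsilon)$-accurate, nearly independent sample then costs

$$
O\big(N^{1/4}(\Lambda/\varepsilon)^{1/2}\log(1/\varepsilon)\big)
$$

per-datum gradients. Since $\operatorname{err}$ is convex and bounded by $\sqrt N$, the bound (5) also holds for $\mu_M$ when $N^3\le M\le e^{cN}$.

*Remark:* The first accurate sample appears after the sampler has read a vanishing fraction of the data. This is possible because the sorting step has read all of it. With the universal order, that step is paid for once, for all models and all samples.

A universal order is useful beyond regular posteriors. The next result needs neither convexity nor identifiability, and it applies, for instance, to neural networks with analytic activations.

**Theorem 4 (tracking the full-batch sampler).** Suppose that the order is $\Lambda$-balanced, and the $g_i$ are $L$-Lipschitz, on the ball $\{|\theta|\le R+1\}$. Assume $\eta\ge N^{-1/2}$ and $2\Lambda\eta^2\le1$. Let $(\Theta_k,\bar r_k)$ follow (2) with the full gradient $\bar g$, from any start with $|\Theta_{-1}|,|\Theta_0|\le R$. Put $\mathcal K=\max_{0\le k\le n}\mathbb E|\bar r_k|^2/N$.

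There are a start $(\theta_{-1},\theta_0)$ for the mini-batch chain and a coupling such that, with probability at least

$$
1-C(L,\gamma)\,\Lambda\eta^2\sqrt N\,\sqrt{n\eta\,(1+\mathcal K)},
$$

we have $|\theta_k-\Theta_k|\le2\Lambda\eta^2$ for all $-1\le k\le n$ up to the first time that $|\Theta_k|>R$.

Appendix A.4 gives the proof. The quantity $\mathcal K$ concerns only the full-batch chain, and its equilibrium value under (1) is $d$.

## 4 THE BOTTLENECK FOR ARBITRARY BATCH RULES

We now show that adaptive selection and specially composed batches cannot improve on Theorem 3. Two of the statements use a Bernoulli model with a flat prior and success probability

$$
q(\theta)=\frac1{1+e^{-W(\theta)}},\qquad W(\theta)=\int_0^\theta\frac{dt}{h(t)},\qquad h(t)=2+\tanh t. \tag{6}
$$

Here $g_i=(q-x_i)/h$. Let $\omega=(\sqrt5-1)/2$. We take any binary data whose mean satisfies $|\bar x-\omega|\le N^{-1/2}$. Independent Bernoulli$(\omega)$ data do so with probability at least $3/4$. The model is analytic. It satisfies Assumption 1, because $U/N$ is unimodal, has a non-degenerate minimum, and grows linearly.

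**Theorem 5 (lower bounds).** Let $|\theta_0-\hat\theta|\le1$, and let $M\ge N^3$ be a multiple of $N$.

(a) For every posterior satisfying Assumption 1 and every fair rule, $\operatorname{err}(\mu_M)\le1$ implies $1/\eta\ge cN^{1/4}$.

(b) In model (6), for every batch size $b$ and every rule, $\operatorname{err}(\mu_M)\le1$ implies $b/\eta\ge cN^{1/4}$.

(c) In model (6), for every fair rule and $CN^{-1/2}\le\eta\le c$,

$$
\operatorname{err}(\mu_M)\ge c\,\eta^2\sqrt N .
$$

The constants in (a) and (b) do not depend on $\gamma\in(0,1/\eta]$.

The proof is in Appendix B. Consider model (6) with $CN^{-1/2}\le\eta\le cN^{-1/4}$, a start near $\hat\theta$, and $M\le e^{cN}$. Theorems 2(a), 3 and 5(c) show that the least error over all fair rules is $\Theta(\eta^2\sqrt N)$. In this range, the second-order bottleneck proposed by Franzese et al. (2021) therefore holds even for adaptive orders, and its optimal constant is of order $\sqrt N$.

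**Origin of the bottleneck.** The vibration caused by the batches exerts a mean force that is quadratic in its velocity, and reordering cannot change the sign of this force. A positive quadratic term also explains the classical order barrier for forward splitting methods (see Beauchard et al., 2024).

**The role of momentum.** For $\gamma\eta=1$, recursion (3) is stochastic gradient Langevin dynamics with learning rate $\eta^2$. That method takes $\eta^{-2}$ steps per unit time of its own diffusion. By (a), its cost is at least $c\sqrt N$ under every fair rule. Momentum is thus essential for the fourth root.

## 5 A HIGH-DIMENSIONAL EXAMPLE

Betancourt (2015) argued that subsampling becomes more harmful as the dimension grows. We quantify this under the best possible order.

Let $\ell(\theta;x)=|\theta-x|^2/2$, with a flat prior and independent $x_i\sim\mathcal N(\theta^*,I_d)$. The posterior is $\mathcal N(\bar x,I_d/N)$. We use the squared Wasserstein error per coordinate,

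$$
\mathcal W=\limsup_{M\to\infty}\frac1M\sum_{n<M}\frac Nd\,W_2^2(\operatorname{Law}\theta_n,\pi).
$$

**Theorem 6.** Let $C\log N\le d\le N$ and $b=1$. With probability $1-O(1/N)$ over the data, the following statements hold, with constants depending only on $\gamma$.

(a) There is a cyclic order for which $\mathcal W\le C(\eta^2+\eta^4Nd^3\log^2N)$ for all $\eta\le c$.

(b) For every rule, $\mathcal W\le1$ implies $1/\eta\ge cN^{1/4}(d/\log N)^{3/4}$.

Appendix C contains the proof. Up to logarithms, an effective sample of fixed per-coordinate accuracy costs $(d/N)^{3/4}$ passes over the data. The saving disappears only when there are about as many parameters as observations.

## 6 CONCLUSIONS

The linear cost of SGHMC is not intrinsic to reading one datum at a time. A single sorting of the data lowers it to the fourth root of the sample size, and no batch rule improves this exponent. Between the step sizes $N^{-1/2}$ and $N^{-1/4}$, the best error that a fair rule can guarantee is of order $\eta^2\sqrt N$.

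These results are theoretical. The constants in Theorem 2 are not optimized, and those of the universal order grow exponentially with the data dimension. We have established the sharp dependence on $d$ only for the location model. Extending it to generalized linear models, and testing the orders numerically, are left open.

## A ADDITIONAL DERIVATIONS FOR SECTION 3

### A.1 Proof of Theorem 1

The construction has two stages. The first bounds single sums. The second sorts short windows so as to steer the double sum back towards zero.

**First stage.** We use two known results about $N$ vectors of norm at most one in $\mathbb R^s$.

- For any norm, there are signs that keep all signed partial sums at most $2s$ in norm. They can be found with $N\operatorname{poly}(s)$ operations (Bárány and Grinberg, 1981).
- For the Euclidean norm, there are signs achieving the bound $C(\sqrt s+\sqrt{\log N})$ (Banaszczyk, 2012).

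For vectors with zero sum, signs are converted into an order as in Chobanyan (1994) and Harvey and Samadi (2014). Suppose the current partial sums are bounded by $H$ and the signed ones by $A$. List the positively signed vectors in order, followed by the others in reverse. Each new partial sum is, up to sign, half the sum or difference of an old partial sum and a signed one. The new bound is thus $(H+A)/2$. After $\lceil\log_2N\rceil$ rounds it is at most $A+1$.

**Second stage.**

**Lemma 1.** Let a list of $N$ vectors with zero sum be cut into consecutive windows with lengths in $[m,3m]$. Suppose that the partial sums at the window ends have norm at most $\kappa m/8$, where $\kappa>0$. Suppose also that every window $v_1,\dots,v_k$ and every unit vector $u$ satisfy

$$
\frac1{k^2}\sum_{j,j'}|u\cdot(v_j-v_{j'})|\ge\kappa,\qquad \frac1k\sum_j|u\cdot v_j|\le G . \tag{7}
$$

After permuting within windows, the list is the second difference of an $N$-periodic sequence bounded by $Cm^2G^2/\kappa$.

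*Proof.* Note that $\kappa\le2G$. Let $s_n$ be the partial sums of the final list, and let $T_n=s_1+\dots+s_n$. We process the windows from left to right. The values $s,s'$ of the partial sum at the two ends of a window do not depend on the order inside any window.

Let $T$ be the double sum at the start of a window. Put $u=T/|T|$, or take any unit vector if $T=0$. Sort the window so that $u\cdot v_1\le\dots\le u\cdot v_k$. Over the window, the double sum changes by

$$
\Delta=\frac{k-1}2s+\frac{k+1}2s'+\sum_{j=1}^k\Big(\frac{k+1}2-j\Big)v_j .
$$

The first two terms together have norm at most $\kappa k^2/8$. By the sorting,

$$
\sum_j\Big(\frac{k+1}2-j\Big)u\cdot v_j=-\frac14\sum_{j,j'}|u\cdot(v_j-v_{j'})|\le-\frac{\kappa k^2}4 .
$$

Hence $u\cdot\Delta\le-\kappa k^2/8$. The second condition in (7) gives $|\Delta|\le\kappa k^2/8+k^2G/2\le k^2G$. Therefore

$$
|T+\Delta|^2\le|T|^2-\tfrac14\kappa k^2|T|+k^4G^2 .
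$$

So $|T|$ does not increase over a window that starts with $|T|\ge36m^2G^2/\kappa$. Inside any window $|s_n|\le4mG$, so the double sum moves by at most $12m^2G$. It follows that $|T_n|\le Cm^2G^2/\kappa$ for $0\le n\le N$.

Extend the list periodically. Since $s_N=0$, the sequence $T_n-nT_N/N$ is periodic. Then $Y_n=T_{n-1}-(n-1)T_N/N$ has the required second differences and the required bound. ∎

To prove Theorem 1, note that $B\ge1$, and put $\Sigma=N^{-1}\sum_iv_iv_i^\top$. Apply the first stage to the triples

$$
\big(v_i/B,\ (v_iv_i^\top-\Sigma)/B^2,\ Q_i\big),
$$

with the maximum of the Euclidean norm and the two operator norms. The triples have zero sum, norm at most one, and dimension at most $3D^2$. We obtain an order whose partial sums are bounded by $A=7D^2$.

Let $m=\lceil16AB^2\rceil$. If $N<m$, then $|T_n|\le m^2B$, and the last step of Lemma 1 finishes the proof. Otherwise, cut the list into windows with lengths in $[m,2m]$.

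In any window, the numbers $u\cdot v_j$ have mean at most $2AB/m\le1/8$ in absolute value. Their second moment is at least $1-2AB^2/m\ge7/8$. Their variance is therefore at least $1/2$. Since they differ by at most $2B$,

$$
\frac1{k^2}\sum_{j,j'}|u\cdot(v_j-v_{j'})|\ge\frac1{2Bk^2}\sum_{j,j'}|u\cdot(v_j-v_{j'})|^2\ge\frac1{2B}.
$$

Lemma 1 applies with $\kappa=1/(2B)$ and $G=B$, because $AB\le\kappa m/8$. It gives $|Y_n|\le Cm^2B^3\le CD^4B^7$. Permuting within windows leaves the partial sums of the $Q_i$ below $A+2m$. The second stage needs one sort per window, which gives the stated running time. ∎

### A.2 Proof of Theorem 2

For (a), apply Theorem 1 to $v_i=\xi_i(\hat\theta)/\sqrt\lambda$ and $Q_i=\nabla\xi_i(\hat\theta)/(2L)$.

For (b), let $k=\lceil\log^2N\rceil$. Let $\mathcal P$ be the space of functions that, for each label, are polynomials of degree at most $k$ in each continuous coordinate. Write $P$ for the data distribution and $P_N$ for the empirical distribution.

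The orthonormal Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. Since the density of $P$ is bounded below,

$$
\sup f^2\le C(k+1)^{2p}P(f^2)\qquad\text{for }f\in\mathcal P .
$$

The vector of values of a $P$-orthonormal basis of $\mathcal P$ thus has squared norm at most $C(k+1)^{2p}$. Its empirical Gram matrix differs from $I$ by at most $C(k+1)^{4p}/N$ in expected squared Frobenius norm. With probability tending to one, this matrix is at least $I/2$. On that event,

$$
\sup f^2\le B^2P_N(f^2)\quad\text{for }f\in\mathcal P,\qquad B=C(k+1)^p .
$$

Let $\psi=(\psi_1,\dots,\psi_D)$ be a $P_N$-orthonormal basis of $\{f\in\mathcal P:P_Nf=0\}$. Then $D\le J(k+1)^p$ and $|\psi|\le B$. Apply Theorem 1 to $v_i=\psi(x_i)$. It gives an order and vectors $\mathsf Y_n$ with $|\mathsf Y_n|\le C(k+1)^{11p}$. Neither the order nor the event depends on the model.

For a function $f$ of the data, put $Y_n[f]=\mathsf Y_n\cdot P_N(f\psi)$. This is linear in $f$, and Bessel's inequality gives $|Y_n[f]|\le|\mathsf Y_n|\sup|f|$. The residual

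$$
f(x_{i_n})-P_Nf-\big(Y_{n+1}[f]-2Y_n[f]+Y_{n-1}[f]\big)
$$

is the error at $x_{i_n}$ of the $L^2(P_N)$ projection of $f$ onto $\mathcal P$. Its absolute value is therefore at most $\sqrt N\inf_{\tilde f\in\mathcal P}\sup|f-\tilde f|$.

Take for $f$ the coordinates of $\nabla\ell(\theta;\cdot)$ and $\nabla^2\ell(\theta;\cdot)$. For $\theta$ in a closed ball, they extend holomorphically to a common neighbourhood of the cube, with a common bound. By Bernstein's theorem, their truncated Chebyshev expansions have error at most $Ce^{-ck}$. The residuals are thus at most $C/N$. By linearity, differentiation in $\theta$ commutes with $Y_n[\cdot]$. Hence $Y_n(\theta)=Y_n[\nabla\ell(\theta;\cdot)]$ satisfies Definition 2 with $\Lambda=C(\log N)^{22p}$. ∎

### A.3 Proof of Theorem 3

**Accounting for friction.** Given $(Y_n)$, define

$$
Z_n=Y_n-(1-\alpha)\sum_{j\ge1}\alpha^{j-1}Y_{n-j}.
$$

Then $Z_n-\alpha Z_{n-1}=Y_n-Y_{n-1}$, and consequently

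$$
\mathcal DZ_n=Y_{n+1}-2Y_n+Y_{n-1},\qquad |Z_n|\le2\Lambda. \tag{8}
$$

If the $Y_n$ are $\Lambda$-Lipschitz fields, the $Z_n$ are $2\Lambda$-Lipschitz.

**Removing the vibration.** Put $a=\Lambda\eta^2\sqrt N$. The assumption $\eta\ge N^{-1/2}$ gives

$$
N^{-1/2}\le\Lambda N^{-1/2}\le\Lambda\eta\le a .
$$

Let $H=\nabla\bar g(\hat\theta)$ and $H_n=\nabla g_{i_n}(\hat\theta)=H+S_{n+1}-S_n+E_n$. Define

$$
y_n=\sqrt N(\theta_n-\hat\theta),\qquad X_n=y_n+\eta^2\sqrt N Z_n ,
$$

so that $|X_n-y_n|\le2a$. While $|y_n|\le\varrho\sqrt N$, Taylor's formula together with (3), (4) and (8) gives

$$
\mathcal DX_n=-\eta^2(H_nX_n+f_n)+\eta\sqrt{2\gamma\eta}\,w_n,\qquad |f_n|\le C\big(a+|X_n|^2/\sqrt N\big).
$$

Set $V_n=(X_n-X_{n-1})/\eta+\eta S_nX_{n-1}$. Direct substitution yields

$$
\begin{aligned}
V_{n+1}&=\alpha V_n-\eta HX_n+\sqrt{2\gamma\eta}\,w_n+\eta\big[S_n(X_n-\alpha X_{n-1})-E_nX_n-f_n\big],\\
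X_{n+1}&=X_n+\eta V_{n+1}-\eta^2S_{n+1}X_n .
\end{aligned}
$$

Write $\zeta_n=(X_n,V_n)$. Since $\Lambda\eta$ is small, $|X_n-\alpha X_{n-1}|\le C\eta|\zeta_n|$. Therefore

$$
\zeta_{n+1}=A\zeta_n+\sqrt{2\gamma\eta}\,(\eta w_n,w_n)+\eta F_n,\qquad |F_n|\le C\big(a+a|\zeta_n|+|\zeta_n|^2/\sqrt N\big), \tag{9}
$$

where

$$
A=I+\eta A_0+O(\eta^2),\qquad A_0=\begin{pmatrix}0&I\\-H&-\gamma I\end{pmatrix}.
$$

**Comparison with a linear chain.** The matrix $A_0$ is stable, uniformly over $\lambda I\preceq H\preceq LI$. Its Lyapunov equation provides an equivalent Euclidean norm $|\cdot|_*$ with $|A|_*\le1-2c_0\eta$ for small $\eta$.

Let $\bar\zeta_n=(\bar X_n,\bar V_n)$ be the stationary solution of (9) with $F_n=0$ and the same noise. It is a centred Gaussian sequence with bounded covariance $\Gamma$. Stationarity gives

$$
A_0\Gamma+\Gamma A_0^\top+\operatorname{diag}(0,2\gamma I)=O(\eta).
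$$

Hence $\Gamma=\operatorname{diag}(H^{-1},I)+O(\eta)$.

Let $\delta_n=\zeta_n-\bar\zeta_n$. Choose $c_1$ small, and then $c_2$ much smaller. If $|\delta_k|_*\le c_1\sqrt N$ and $|\bar\zeta_k|\le c_2\sqrt N$, then (9) applies. For small $a$ it gives

$$
|\delta_{k+1}|_*\le(1-c_0\eta)|\delta_k|_*+C\eta\big(a+a|\bar\zeta_k|+|\bar\zeta_k|^2/\sqrt N\big)\le c_1\sqrt N. \tag{10}
$$

Consider the event $\mathcal G=\{\max_{0\le k\le n}|\bar\zeta_k|\le c_2\sqrt N\}$. By Gaussian tails, $\mathbb P(\mathcal G^c)\le1/N$ when $n\le e^{cN}$ and $c$ is small. Because $\theta_{-1}=\theta_0$, we also have $|\zeta_0|\le C\sqrt N(|\theta_0-\hat\theta|+a)$. Thus $|\delta_0|_*\le c_1\sqrt N$ on $\mathcal G$, and by induction (10) holds on $\mathcal G$ for all $k<n$. Iterating it and taking expectations gives

$$
\mathbb E\big[|\delta_n|\mathbf 1_{\mathcal G}\big]\le C\sqrt Ne^{-c_0n\eta}+Ca .
$$

For $n\eta\ge C\log N$, it follows that

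$$
\mathbb E\min\{|y_n-\bar X_n|,\sqrt N\}\le Ca. \tag{11}
$$

**Comparison with the posterior.** Let $\pi_y$ be the posterior in the variable $y=\sqrt N(\theta-\hat\theta)$, and let $\nu=\mathcal N(0,H^{-1})$. On $|y|\le\varrho\sqrt N$, both $U-U(\hat\theta)$ and $y^\top Hy/2$ are at least $\lambda|y|^2/2$. They differ by at most $L|y|^3/\sqrt N$. The unnormalized densities therefore differ there by at most $LN^{-1/2}|y|^3e^{-\lambda|y|^2/2}$. The remaining posterior mass is at most $L/N$, so

$$
\int\min\{|y|,\sqrt N\}\,d|\pi_y-\nu|\le CN^{-1/2}.
$$

This integral bounds the cost of a maximal coupling of $\pi_y$ and $\nu$ in the metric $\min\{|y-y'|,\sqrt N\}$. Also, $W_2(\operatorname{Law}\bar X_n,\nu)\le C\eta$. Together with (11), these bounds prove (5).

**Independence.** For $j\ge2$, write $\bar\zeta_{n_j}=A^{n_j-n_{j-1}}\bar\zeta_{n_{j-1}}+I_j$. The innovations $I_j$ are independent of each other and of $\bar\zeta_{n_1}$. In each of these expressions, replace $\bar\zeta_{n_{j-1}}$ by a fresh stationary copy. This produces independent stationary vectors, and it changes each of them by at most $Ce^{-c\tau}$ in expectation. Couple their first components to posterior draws independently, as in the previous paragraph. ∎

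### A.4 Proof of Theorem 4

Use the fields $Z_n$ from (8). Set $\tilde\Theta_{-2}=\tilde\Theta_{-1}=\Theta_{-1}$ and $\tilde\Theta_0=\Theta_0$, and impose

$$
\tilde\Theta_k=\theta_k+\eta^2Z_k(\tilde\Theta_{k-1}). \tag{12}
$$

For $k=-1,0$, this defines the start of the mini-batch chain. For $k\ge1$, it defines $\tilde\Theta_k$ up to its first exit from the ball of radius $R$. Before that exit, (3), (4) and (8) give

$$
\mathcal D\tilde\Theta_k=-\eta^2\bar g(\tilde\Theta_k)+\sigma w_k+\eta^2\epsilon_k,
$$

where

$$
\begin{aligned}
\epsilon_k={}&g_{i_k}(\tilde\Theta_k)-g_{i_k}(\theta_k)-e_k(\tilde\Theta_k)+(1+\alpha)\big[Z_k(\tilde\Theta_k)-Z_k(\tilde\Theta_{k-1})\big]\\
&-\alpha\big[Z_{k-1}(\tilde\Theta_k)-Z_{k-1}(\tilde\Theta_{k-2})\big].
\end{aligned}
$$

From the exit time on, continue $\tilde\Theta$ with $\epsilon_k=0$. By (12), $\epsilon_k$ is a function of the path of $\tilde\Theta$ up to time $k$. It satisfies

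$$
|\epsilon_k|\le2L\Lambda\eta^2+\Lambda/N+6\Lambda|\tilde\Theta_k-\tilde\Theta_{k-1}|+2\Lambda|\tilde\Theta_{k-1}-\tilde\Theta_{k-2}| .
$$

Given the same past, the next steps of $\Theta$ and $\tilde\Theta$ are Gaussian with covariance $\sigma^2I$, and their means differ by $\eta^2\epsilon_k$. Apply the chain rule for relative entropy to the paths up to time $n$. This evaluates $\epsilon_k$ along the full-batch path, whose increments are $\eta\bar r_k/N$. Using $\eta\ge N^{-1/2}$, we get

$$
\operatorname{KL}(\Theta\,\|\,\tilde\Theta)=\frac{N\eta}{4\gamma}\sum_{k<n}\mathbb E|\epsilon_k(\Theta)|^2\le Cn\eta\,\Lambda^2\eta^4N(1+\mathcal K).
$$

By Pinsker's inequality, the two paths can be coupled to agree with the stated probability. When they agree, (12) gives the conclusion. ∎

## B ADDITIONAL DERIVATIONS FOR SECTION 4

Choose $n$ uniformly from $\{0,\dots,M-1\}$, independently of the chain. The Gaussian comparison in Appendix A.3 gives $\pi(\min\{|\theta-\hat\theta|,1\})\le C/\sqrt N$. Hence

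$$
\mathbb E\min\{|\theta_n-\hat\theta|,1\}\le\frac{C+\operatorname{err}(\mu_M)}{\sqrt N}. \tag{13}
$$

### B.1 Proof of Theorem 5(a) and (b)

Assume $\operatorname{err}(\mu_M)\le1$, and fix a large constant $t$. By (13) and Markov's inequality, the following event has probability at least $1-C/t$: the points $\theta_{n-1},\theta_n,\theta_{n+1}$ lie within $t/\sqrt N$ of $\hat\theta$, and $|w_n|\le t$.

Let $g$ be the batch gradient used at step $n$. It is $L$-Lipschitz near $\hat\theta$. Since $0\le\alpha\le1$ and $\sigma^2\le2/N$, equation (3) gives, on this event,

$$
\eta^2|g(\hat\theta)|\le(6+L)\,t/\sqrt N. \tag{14}
$$

For (a), fairness makes $i_n$ uniform. Assumption 1 then implies $|g_{i_n}(\hat\theta)|^2\ge\lambda/2$ with probability at least $\lambda/(2L^2)$. For large $t$ the two events intersect, and (14) gives $\eta^2\le CN^{-1/2}$.

For (b), let the batch contain $j$ ones. The integer

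$$
j^2+jb-b^2=b^2(j/b-\omega)(j/b+1/\omega)
$$

is non-zero, so $|j/b-\omega|\ge1/(3b^2)$. Since $q(\hat\theta)=\bar x$,

$$
|g(\hat\theta)|\ge\frac13\Big(\frac1{3b^2}-\frac1{\sqrt N}\Big).
$$

With (14) and $\eta\le1$, this gives $\eta^2/b^2\le CN^{-1/2}$. ∎

### B.2 Proof of Theorem 5(c)

Write $\Delta_k=\theta_k-\theta_{k-1}$ and $h_k=h(\theta_k)$, and recall that $\Delta_0=0$. Multiplying (3) by $h_k$ gives

$$
h_k(\Delta_{k+1}-\alpha\Delta_k)=-\eta^2\big(q(\theta_k)-x_{i_k}\big)+\sigma h_kw_k .
$$

The sum of the left side over $0\le k<M$ equals

$$
\gamma\eta\sum_kh_k\Delta_{k+1}+\alpha h_{M-1}\Delta_M-\alpha\sum_k(h_k-h_{k-1})\Delta_k .
$$

As $h$ is increasing, $\sum_kh_k\Delta_{k+1}\le\int_{\theta_0}^{\theta_M}h\le3|\theta_M-\theta_0|$. Fairness gives $\sum_kx_{i_k}=M\bar x$, and the noise terms have mean zero. Therefore

$$
\eta^2M\big(\mu_M(q)-\bar x\big)\ge\alpha\sum_k\mathbb E\big[(h_k-h_{k-1})\Delta_k\big]-3\gamma\eta\,\mathbb E|\theta_M-\theta_0|-3\,\mathbb E|\Delta_M|. \tag{15}
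$$

**Boundary terms.** Since $|g_i|\le1$, summing the geometric series in (3) gives $\mathbb E\Delta_k^2\le C\eta^2$. Put $u_k=\theta_k+\alpha\Delta_k/(\gamma\eta)$. Then $\mathbb E(u_k-\theta_k)^2\le C$, and

$$
u_{k+1}-u_k=\frac{-\eta^2g_{i_k}(\theta_k)+\sigma w_k}{\gamma\eta}.
$$

Moreover, $\theta g_i(\theta)\ge-|\theta|e^{-|\theta|/3}\ge-C$. Hence $\mathbb Eu_{k+1}^2\le\mathbb Eu_k^2+C\eta$. The last two terms of (15) are thus at most $C\eta\sqrt{\eta M}$ in absolute value.

**Main term.** We may assume $\operatorname{err}(\mu_M)\le\eta^2\sqrt N$, since otherwise the claim holds. Note that $\sigma/\eta^2=\sqrt{2\gamma/(\eta N)}\to0$. By (13), for small $\eta$ the following event has probability at least $1/2$:

- $1\le n\le M-2$;
- $\theta_{n-1},\theta_n,\theta_{n+1}$ lie within $1/10$ of $\hat\theta$;
- $\sigma|w_n|\le\eta^2/30$.

On this event $|g_{i_n}(\theta_n)|\ge1/10$, whichever datum is read. By (3), $|\Delta_{n+1}|+|\Delta_n|\ge\eta^2/15$. Also, $h'\ge c$ within $1/10$ of $\hat\theta$. All terms of the sum in (15) are non-negative, so that sum is at least $cM\eta^4$. Using $M\ge N^3$ and $\eta\ge N^{-1/2}$, we obtain

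$$
\mu_M(q)-\bar x\ge c\eta^2-C(\eta M)^{-1/2}\ge c\eta^2/2 .
$$

For the posterior, integration by parts gives

$$
\pi(q)-\bar x=\pi(hU')/N=\pi(h')/N\le1/N .
$$

Finally, $q$ is 1-Lipschitz with values in $[0,1]$. Hence $\operatorname{err}(\mu_M)\ge\sqrt N(c\eta^2/2-1/N)$, which proves the claim for $\eta\ge CN^{-1/2}$. ∎

## C ADDITIONAL DERIVATIONS FOR SECTION 5

By translation, take $\theta^*=0$. Put $v_i=x_i-\bar x$ and $y_n=\sqrt N(\theta_n-\bar x)$. Then (3) becomes

$$
(\mathcal D+\eta^2)y_n=\eta^2\sqrt N\,v_{i_n}+\sqrt{2\gamma\eta^3}\,w_n. \tag{16}
$$

A standard Gaussian $d\times k$ matrix $X$ satisfies $\big||Xz|-\sqrt d\big|\le\sqrt k+t$ for all unit $z$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{k\log N}$ and a union bound over subsets of the data. With probability $1-O(1/N)$, we have $|\bar x|\le2\sqrt{d/N}$ and

$$
\Big|\,\Big|\sum_iz_ix_i\Big|-\sqrt d\,|z|\,\Big|\le3\sqrt{k\log N}\,|z| \tag{17}
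$$

for every $k$ and every $z\in\mathbb R^N$ with at most $k$ non-zero entries.

### C.1 Proof of Theorem 6(a)

Group the data into the pairs $(2j-1,2j)$, with one singleton if $N$ is odd. The group sums of the $v_i$ add up to zero. By (17), their norms are at most $C\sqrt d$.

Order the groups so as to minimize the largest norm of a partial sum, breaking ties in a fixed way. By Banaszczyk's bound and the first stage of Appendix A.1, this norm is at most $C_1d$. The order depends only on the group sums. By Gaussianity, it is independent of the pair differences $b_j=x_{2j-1}-x_{2j}$, which are independent $\mathcal N(0,2I_d)$ vectors.

Let $m=\lceil C_2d\rceil$, with $C_2\ge24C_1$ large. Suppose first that $N\ge m$. Cut the list into windows of whole groups with lengths in $[m,3m]$. A window of length $k$ contains $k'\ge k/3$ pairs. For unit $u$ we have $\mathbb E|u\cdot b_j|>1.1$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

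$$
\mathbb E\inf_{|u|=1}\sum_j|u\cdot b_j|\ge1.1\,k'-4\sqrt{2k'd},
$$

where the sum runs over the pairs in the window. The infimum is a $\sqrt{2k'}$-Lipschitz function of standard Gaussian variables. It is therefore at least $k'$, except with probability $e^{-ck'}$. For large $C_2$, this holds in all windows with probability $1-O(1/N)$.

If $j,j'$ form a pair, then for every $l$ in the window,

$$
|u\cdot(v_j-v_l)|+|u\cdot(v_{j'}-v_l)|\ge|u\cdot(v_j-v_{j'})| .
$$

Summing over $l$ and over the pairs proves the first condition in (7) with $\kappa=1/3$. The Cauchy–Schwarz inequality and (17) give the second with $G=C\sqrt{\log N}$. Lemma 1 now yields

$$
|Y_n|\le\Lambda:=Cd^2\log N .
$$

If $N<m$, every order has double sums at most $N^2G$, so the same bound holds.

Take $Z_n$ from (8), and put $X_n=y_n-\eta^2\sqrt NZ_n$. By (16),

$$
(\mathcal D+\eta^2)X_n=-\eta^2\big(\eta^2\sqrt NZ_n\big)+\sqrt{2\gamma\eta^3}\,w_n .
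$$

This is the linear chain of Appendix A.3 with $H=I$, driven by a deterministic force of norm at most $2\Lambda\eta^2\sqrt N$. Its coordinates decouple, so the contraction constants do not depend on $d$. Hence $y_n$ is Gaussian, $\limsup_n|\mathbb Ey_n|\le C\Lambda\eta^2\sqrt N$, and its covariance converges to $(1+O(\eta))I_d$. It follows that

$$
\mathcal W\le C\big(\eta^2+\Lambda^2\eta^4N/d\big),
$$

which is the claim. ∎

### C.2 Proof of Theorem 6(b)

If $\mathcal W\le1$, the long-run average of $\mathbb E|y_n|^2$ is at most $4d$. Choose a small constant $c_0$ and put

$$
m=\big\lfloor\min\{1/\eta,\ c_0d/\log N\}\big\rfloor\ge1 .
$$

Let $\beta_j=\sin^2\!\big(\tfrac{j\pi}{m+1}\big)$ for $1\le j\le m$, and $\beta_j=0$ otherwise. Then $|\beta|^2\ge cm$. The first and second differences of $\beta$ are $O(1/m)$ and $O(1/m^2)$, respectively.

Multiply (16) at time $n+j$ by $\beta_j$ and sum over $j$. Since $\eta\le1/m$, summation by parts turns the left side into a combination of $y_n,\dots,y_{n+m+1}$ with coefficients $O(1/m^2)$. Its mean square, averaged over $n$, is at most $Cd/m^2$. The Gaussian term has mean square at most $2\gamma\eta^3md\le Cd/m^2$.

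The data term involves at most $m$ distinct points. The weights are non-negative, so merging repeated points can only increase the Euclidean norm of the weight vector. Whatever the rule selects, (17) gives

$$
\Big|\sum_j\beta_jv_{i_{n+j}}\Big|\ge\Big(\sqrt d-3\sqrt{m\log N}-2\sqrt{md/N}\Big)|\beta|\ge c\sqrt{dm}.
$$

Comparing the three terms shows that $\eta^4Ndm\le Cd/m^2$, that is, $\eta^4Nm^3\le C$.

If $1/\eta\ge c_0d/\log N$, this gives $1/\eta\ge cN^{1/4}(d/\log N)^{3/4}$. Otherwise it gives $1/\eta\ge cN$, which is stronger because $d\le N$. ∎
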